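# Clustering Nonlinear Manifold Patches of Large Reach in Polynomial Time: The Sample Exponent Is of Order Curvature over Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear subspaces of dimension $d$ can be clustered from polynomially many samples, while existing guarantees for general smooth manifolds rely on small neighborhoods and need exponentially many. We remove this exponential cost when the reach is large compared with the size of the clusters. Consider a fixed number of clusters of comparable cardinality. Each is drawn, with polynomially bounded density, from a unit-radius patch of an unknown manifold in $\mathbb R^D$ with dimension between $d/2$ and $d$ and reach at least $1/\kappa$, where $\kappa$ is below an absolute constant. The manifolds may intersect, provided that the samples of each lie at mean distance at least $\delta$ from the others. For fixed $\kappa,\delta$ and $d\to\infty$, a spectral algorithm labels every point correctly with high probability, using $d^{O(1+\kappa/\delta)}$ samples and $D^{O(1+\kappa/\delta)}$ time. When $\delta/\kappa$ is below an absolute constant, every algorithm needs $d^{\Omega(\kappa/\delta)}$ samples in the worst case, so the exponent is optimal up to a constant factor. If $\kappa$ is instead a large constant, exponentially many samples can be necessary.

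## 1 Introduction

In manifold clustering, one observes unlabeled points near a union of manifolds and must decide which points share a manifold. The case of linear subspaces is well understood. Sparse self-expression [1] can identify points from the same subspace with a sample size polynomial in the subspace dimension $d$, even when the subspaces intersect [2]. It does not need any two samples to be close.

The theory for nonlinear manifolds is local. Building on sparse manifold clustering and embedding [3], Shinde, Ding, Robinson and Vidal [4] give conditions under which a distance-weighted self-expressive program is manifold preserving. Let $\zeta$ be the radius of a ball that holds $d+1$ neighbors of a point, and let $\kappa$ be the curvature. Their Lemma 3 asks that

1. the reach be at least $\zeta$, and
2. the deviation from flatness at that scale, about $\kappa\zeta^2/2$, be small relative to a measure of separation.

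Other guarantees also work in neighborhoods where the manifolds are nearly flat (see Appendix B).

The difficulty is that $\zeta$ decays like $N^{-1/d}$ with the sample size $N$. Halving it multiplies $N$ by $2^d$, and image datasets have estimated intrinsic dimensions in the tens [5]. When $N$ is polynomial in $d$, the nearest neighbor of a point is about as far away as a typical point of its cluster. The second condition then asks that each cluster be flat up to an error smaller than its separation from the others. This leaves out the clusters whose curvature matters.

**Question 1.** *Can nonlinear manifolds be clustered with sample size and running time polynomial in the dimension, when their separation is much smaller than their deviation from flatness? If so, how does the exponent depend on the geometry?*

### 1.1 Contributions

We answer Question 1 for a fixed number of clusters with comparable cardinalities and dimensions. Each is sampled with polynomially bounded density from a unit-radius patch of a manifold of reach at least $1/\kappa$. The results hold as $d\to\infty$, with $\kappa$ and the mean separation $\delta$ fixed.

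- *Geometry:* For $\kappa$ below an absolute constant, separation of the manifolds is always visible in cumulants of order $O(1+\kappa/\delta)$ of suitable reference measures (Theorem 1). The order does not depend on the dimension, and no derivative beyond the second needs to be bounded.
- *Algorithm:* Under the same conditions, a few eigenvalue problems recover the clusters exactly from $d^{O(1+\kappa/\delta)}$ samples (Theorem 2). The manifolds may intersect, and Gaussian noise with variance $O(1/d)$ per direction and total variance at most $d$ is allowed.
- *Optimality:* For small $\delta/\kappa$, no algorithm succeeds on all instances with $d^{c\kappa/\delta}$ samples. For a large constant $\kappa$, none succeeds with $e^{cd}$ samples (Theorem 3).

The two conditions of [4] therefore play different roles. A reach condition at the scale of the cluster is needed for polynomial sample complexity. The flatness condition can be violated by any constant factor, and that factor determines the exponent.

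### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Hilbert–Schmidt norm of a matrix or tensor. The operator norm is $\|\cdot\|_{\rm op}$, and $\|f\|_q$ is the $L^q$ norm of $\|f\|$. The letters $c,C$ denote positive absolute constants. The letters $c',C'$ may also depend on the fixed parameters $\kappa,\delta,A$ below. No constant depends on $d$, $D$ or $N$. Throughout, $d$ is large in terms of the fixed parameters, and $o(1)$ is uniform over all instances as $d\to\infty$.

**Outline.** Section 2 presents the method and its guarantee, Section 3 the lower bounds, and Section 4 the limitations. Proofs are in Appendix A, and Appendix B reviews earlier work.

## 2 Proposed Model and Theoretical Analysis

We look for a polynomial that varies widely over the data but has small derivatives at the data points. For samples $x_1,\dots,x_N\in\mathbb R^D$ and an index set $I$, let $\hat V_I(p)$ be the empirical variance of $(p(x_i))_{i\in I}$, and let

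$$\hat Q_I(p)=\frac1{|I|}\sum_{i\in I}\sum_{j=1}^K d^{-j}\|\nabla^jp(x_i)\|^2 .$$

We solve

$$\hat\lambda(I)=\max_p\ \hat V_I(p)\quad\text{s.t.}\quad \hat Q_I(p)=1,\quad \deg p\le K,\quad p(0)=0. \tag{2.1}$$

This is a symmetric generalized eigenvalue problem of size $\binom{D+K}{K}-1$. With first derivatives only, the criterion is that of slow feature analysis [6] and kernelized diffusion maps [7]. The higher derivatives give the tail bounds needed for exact recovery.

**Algorithm 1.** *Input:* the samples, the number of clusters $L$, the dimension bound $d$, and the degree $K$.

1. Start with one block that contains all indices.
2. Choose the block $I$ with the largest $\hat\lambda(I)$, and let $\hat p$ solve (2.1) for it.
3. Sort the values $\hat p(x_i)$, $i\in I$, and split $I$ at the largest gap.
4. Repeat steps 2 and 3 until there are $L$ blocks.

### 2.1 Definitions and assumptions

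**Definition 1 (Reach).** *The reach of a closed set is the supremum of the $\tau$ such that every point at distance less than $\tau$ from the set has a unique nearest point in it.*

By [8, Theorem 4.18], a submanifold $\mathcal M$ that is closed in $\mathbb R^D$ has reach at least $1/\kappa$ if and only if

$$\operatorname{dist}(x'-x,T_x\mathcal M)\le\tfrac\kappa2\|x'-x\|^2\quad\text{for all }x,x'\in\mathcal M. \tag{2.2}$$

Fix $\kappa>0$, $\delta\in(0,1]$ and $A\ge1$.

**Assumption 1 (Manifolds).** *For $l=1,\dots,L$, the set $\mathcal M_l$ is a smooth submanifold without boundary, closed in $\mathbb R^D$, with dimension $d_l\in[d/2,d]$ and reach at least $1/\kappa$. Its patch is $\mathcal P_l=\{x\in\mathcal M_l:\|x-a_l\|\le1\}$, where $a_l\in\mathcal M_l$ and $\|a_l\|\le d$.*

**Assumption 2 (Sampling).** *The samples are independent, and $N_l\ge N/A$ of them have label $l$ and law $\pi_l*\mathcal N(0,\Sigma)$. The measure $\pi_l$ has density at most $d^A$ with respect to the normalized volume of $\mathcal P_l$. The noise covariance, which may be zero, satisfies $\Sigma\preceq(A/d)I$ and $\operatorname{tr}\Sigma\le d$.*

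**Assumption 3 (Separation).** *For all $l\ne l'$,*

$$\max\big\{\mathbb E_{\pi_l}\operatorname{dist}(x,\mathcal M_{l'}),\ \mathbb E_{\pi_{l'}}\operatorname{dist}(x,\mathcal M_l)\big\}\ge\delta .$$

The manifolds, their exact dimensions, the densities and $\Sigma$ are all unknown. The densities need not be continuous or bounded below. Assumption 3 allows intersections at any angle, and one manifold may even contain another. Note that $L\le A$.

**Definition 2 (Cumulants and Poincaré constant).** *The $j$th cumulant of a probability measure $\nu$ is the tensor $\operatorname{cum}_j\nu=\nabla^j\Psi_\nu(0)$, where $\Psi_\nu(\xi)=\log\mathbb E_\nu e^{\langle\xi,x\rangle}$. The measure has Poincaré constant at most $\rho$ if $\operatorname{Var}_\nu f\le\rho\,\mathbb E_\nu\|\nabla f\|^2$ for all locally Lipschitz $f$.*

### 2.2 Separated manifolds have separated cumulants

The geometric result is stated after multiplying all lengths by $\sqrt d$, so that a patch has variance of order one in each tangent direction.

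**Theorem 1.** *There are absolute constants $\kappa_0,C_0>0$ with the following property. Let Assumptions 1–3 hold with $\kappa\le\kappa_0$, let $d$ be large, and set*

$$K=\lceil C_0(1+\kappa/\delta)\rceil. \tag{2.3}$$

*After rescaling by $\sqrt d$, there are probability measures $\mu_1,\dots,\mu_L$ such that:*

*(a) each $\mu_l$ has Poincaré constant at most $8$, and $\pi_l\le Cd^{A+1}\mu_l$;*

*(b) for all $l\ne l'$, $\ \max_{j\le K}\|\operatorname{cum}_j\mu_l-\operatorname{cum}_j\mu_{l'}\|\ge c'\sqrt d$.*

**Remark 1.** The proof observes a point in Gaussian noise at signal-to-noise ratio $t$, as in stochastic localization [9]. It studies the difference $v$ between the posterior means computed from the two manifolds.

- At $t\asymp1+\kappa/\delta$, both posteriors are Gaussian up to an error smaller than the separation. This forces $v$ to be large and slowly varying.
- The field $v$ solves a parabolic system. An almost monotone frequency function limits how fast it can vanish as $t\to0$.
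- The derivatives of $v$ at $t=0$ are differences of cumulants, so one of low order must be large.

Parabolic frequency functions are due to Poon [10]. Related monotonicity under Gaussian convolution appears in [11]. Dimension-free polynomial approximation for a single strongly log-concave measure is proved in [12] and, by a closely related argument, in [13, Appendix H]. Here we compare two measures on different curved manifolds, neither of which need be log-concave.

### 2.3 Exact clustering: curvature-based sample complexity

**Theorem 2.** *Let Assumptions 1–3 hold with fixed $\kappa\le\kappa_0$, $\delta$ and $A$, and let $K$ be given by (2.3). If*

$$d^{30K}\le N\le d^{\log d},$$

*then Algorithm 1 returns exactly the true partition with probability $1-o(1)$ as $d\to\infty$. It uses $ND^{O(K)}$ arithmetic operations and at most $2L$ eigenvalue problems of size at most $\binom{D+K}K$.*

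**Remark 2.** The sample size does not depend on $D$. Some upper limit on $N$ is needed for exact recovery, because noisy clusters overlap. No small neighborhoods exist in this regime: by (A.1) and the proof of Theorem 1(a), with high probability any two noiseless samples of one patch are more than its radius apart. The noise vector may be much longer than both the separation and the reach.

## 3 Lower Bounds

Call an instance *simple* if it has two connected $d$-dimensional manifolds at distance at least $\delta$ from each other, $N/2$ noiseless samples from each, and densities bounded by an absolute constant. The error of an algorithm is the fraction of mislabeled samples, minimized over the two namings of the clusters.

**Theorem 3.** *There are absolute constants $c_0,\kappa_1,\delta_1>0$ with the following property. In each case below, for every algorithm there is a simple instance satisfying Assumptions 1–3 on which its expected error is at least $\frac12-N^{-1/2}-o(1)$ as $d\to\infty$.*

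*(a) The parameters $\kappa\le1$ and $\delta\le c_0\kappa$ are fixed, $D=d^4+d+1$, and $N\le d^{c_0\kappa/\delta}$.*

*(b) The parameters are $\kappa=\kappa_1$ and $\delta=\delta_1$, $D=2d$, and $N\le e^{c_0d}$.*

For fixed $\kappa\le\kappa_0$ and $\delta\le c_0\kappa$, Theorems 2 and 3(a) show that the worst-case sample complexity is

$$d^{\Theta(\kappa/\delta)}.$$

Part (b) shows that the restriction $\kappa\le\kappa_0$ cannot be dropped. It adapts to clustering the use of manifolds of very large volume in [14, 15].

## 4 Discussion

For patches that are small compared with the reach and are sampled with polynomially bounded density, nonlinear manifolds can be clustered at polynomial cost in the dimension. Curvature enters through the exponent, which has order $\kappa/\delta$ when this ratio is large.

The results are asymptotic, the constants are not optimized, and no experiments are reported. The guarantee is for Algorithm 1 and does not cover the program of [4]. The hard instances in Theorem 3(b) have exponentially large geodesic diameter, which suggests a further question: *under which intrinsic conditions can manifolds that are larger than their reach be clustered in polynomial time?*

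## A Proofs

In Sections A.1–A.3, all lengths are multiplied by $\sqrt d$. Patches then have radius $\sqrt d$, the separation is $\delta\sqrt d$, and the factors $d^{-j}$ disappear from $\hat Q_I$. The constant $\kappa_0\le 1$ is taken small enough for each estimate that requires it.

### A.1 Auxiliary results

The first proposition collects known consequences of iterating the Poincaré inequality (compare [16, 25, 26]). For a tensor-valued polynomial $p$, put $[p]_\nu=\sum_{j\ge1}\|\mathbb E_\nu\nabla^jp\|$.

**Proposition 1.** *Let $\nu$ have Poincaré constant at most $\rho$ and covariance $\Gamma$, and let $q\ge2$ be a power of two. Let $f$ be a tensor-valued Lipschitz function or polynomial, $p$ a polynomial of degree at most $k$, $u$ a vector, and $j\ge2$. Then*

$$\|f-\mathbb Ef\|_q\le\sqrt\rho\,q\,\|\nabla f\|_q, \tag{A.1}$$

$$\|p-\mathbb Ep\|_q\le C_{k,\rho}\,q^k\,[p]_\nu, \tag{A.2}$$

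$$\|\operatorname{cum}_j\nu\,[u,\cdot]\|^2\le C_{j,\rho}\langle\Gamma u,u\rangle. \tag{A.3}$$

*Proof.* Assume $\mathbb Ef=0$. The Poincaré inequality for $\|f\|^q$ and Hölder's inequality give $\|f\|_{2q}^2\le\|f\|_q^2+\rho q^2\|\nabla f\|_{2q}^2$. Summing over powers of two proves (A.1). Induction on the degree gives (A.2).

For a symmetric tensor $B$ of order $k\ge1$, define the Appell polynomial

$$p_B(x)=\big\langle B,\ \nabla_\xi^k\,e^{\langle\xi,x\rangle-\Psi_\nu(\xi)}\big|_{\xi=0}\big\rangle .$$

For any $\nu'$ with an exponential moment, differentiation gives

$$\mathbb E_{\nu'}\nabla^ip_B=\frac{k!}{(k-i)!}\,B\big[\nabla^{k-i}e^{\Psi_{\nu'}-\Psi_\nu}(0),\ \cdot\ \big],\qquad0\le i\le k. \tag{A.4}$$

In particular, $\mathbb E_\nu p_B=0$ and $[p_B]_\nu=k!\|B\|$. Differentiating $\mathbb E[xe^{\langle\xi,x\rangle-\Psi_\nu(\xi)}]=\nabla\Psi_\nu(\xi)$ gives $\operatorname{cum}_{k+1}\nu[u,B]=\operatorname{Cov}(\langle u,x\rangle,p_B)$. Now (A.3) follows from Cauchy–Schwarz and (A.2). □

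**Completing a patch.** Fix one manifold and drop the index $l$. Let $\mathcal T$ be its tangent space at $a$. We use a standard consequence of a reach bound [8; 17, Sections 5–6]. A manifold of reach at least $\tau$ contains a graph $\{a+z+g(z):z\in\mathcal T,\ \|z\|\le c\tau\}$, and this graph includes every point of the manifold within $c\tau$ of $a$. Here $g$ is smooth with values in $\mathcal T^\perp$, $g(0)=0$, $\nabla g(0)=0$, and $\|\partial_e^2g\|\le C/\tau$ for unit vectors $e$.

Apply this with $\tau=\sqrt d/\kappa$. Multiply $g$ by a smooth cutoff that equals one for $\|z\|\le3\sqrt d$ and zero for $\|z\|\ge4\sqrt d$. We obtain a complete graph $\mathcal G$ over $\mathcal T$ that has the same patch and satisfies

$$\|g\|\le C\kappa\sqrt d,\qquad\|\nabla g\|_{\rm op}\le C\kappa,\qquad\|\partial_e^2g\|\le C\kappa/\sqrt d .$$

Its second fundamental form $\mathrm{II}$ is bounded by $C\kappa/\sqrt d$ on unit vectors and vanishes for $\|z\|\ge4\sqrt d$. Hence the mean curvature vector satisfies $\|\vec H\|\le C\kappa\sqrt d$, and the Gauss equation gives $\mathrm{Ric}\ge-C\kappa^2$.

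Write $P_x$ for the projection onto $T_x\mathcal G$ and $P_x^\perp=I-P_x$. For $x,x_0\in\mathcal G$ and $x'\in\mathbb R^D$, Taylor's formula gives

$$\|P_x-P_{x_0}\|_{\rm op}\le\frac{C\kappa}{\sqrt d}\|x-x_0\|,\qquad\|P_{x_0}^\perp(x-x_0)\|\le\frac{C\kappa}{\sqrt d}\|x-x_0\|^2, \tag{A.5}$$

$$\operatorname{dist}(x',\mathcal G)\le\|P_{x_0}^\perp(x'-x_0)\|+\frac{C\kappa}{\sqrt d}\|x'-x_0\|^2. \tag{A.6}$$

**Gaussian weights on $\mathcal G$.** Suppose that $\|a\|\le\sqrt d$, and let $\Pi$ be the orthogonal projection onto a subspace containing $\mathcal T$. Take $\alpha\in[1/4,2]$, $t\ge0$, $s=1+t$ and $\|y\|\le6s\sqrt d$. Put

$$U(x)=\tfrac\alpha2\|x-a\|^2+\tfrac t2\|\Pi x\|^2-\langle y,x\rangle,\qquad d\nu\propto e^{-U}d\mathrm{vol}_{\mathcal G}.$$

Let $m$ and $\Gamma$ be the mean and covariance of $\nu$, and let $b=\sqrt d+\|\nabla U(m)\|/\sqrt s$. For a polynomial vector field $\phi$ on $\mathbb R^D$, the divergence theorem on $\mathcal G$ reads

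$$\mathbb E_\nu\operatorname{tr}(P_x\nabla\phi)=\mathbb E_\nu\langle P_x\nabla U-\vec H,\phi\rangle. \tag{A.7}$$

The next proposition says that $\nu$ is close to a Gaussian on a tangent plane.

**Proposition 2.** *The following hold.*

*(a) The measure $\nu$ has Poincaré constant at most $8/s$, and $\|x-m\|_4\le C\sqrt{d/s}$.*

*(b) $\|\Pi\Gamma\Pi\|_{\rm op}\le s^{-1}+Cs^{-3/2}\,b/\sqrt d$.*

*(c) There are a point $x_0\in\mathcal G$, with $P=P_{x_0}$, and a symmetric matrix $S$ with $P/(2s)\preceq S\preceq4P/s$, such that*

$$\|x-x_0\|_4\le C\sqrt{d/s},\qquad\|P^\perp(x-x_0)\|_2\le C\kappa\sqrt d/s,$$

$$\|\Gamma-S\|\le C\kappa b\,s^{-3/2},\qquad\|\operatorname{cum}_3\nu\|\le C\kappa b\,s^{-2}.$$

*Proof.* We use the Brascamp–Lieb inequality [18, Theorem 1.2]. On a compact connected oriented manifold with convex boundary and measure proportional to $e^{-U}d\mathrm{vol}$, if $\mathrm{Ric}_U:=\mathrm{Ric}+\operatorname{Hess}U$ is positive definite, then

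$$\operatorname{Var}f\le\mathbb E\langle\mathrm{Ric}_U^{-1}\nabla f,\nabla f\rangle,$$

where gradients are intrinsic. It extends to $\mathcal G$ by exhaustion with the sets $\{\|z\|\le R\}$, whose boundaries are convex for large $R$.

For a unit tangent vector $e$ we have $\|\Pi e\|^2\ge1-C\kappa^2$ and

$$\mathrm{Ric}_U(e,e)\ge\alpha-C\kappa^2+t\|\Pi e\|^2+\langle\nabla U,\mathrm{II}(e,e)\rangle. \tag{A.8}$$

(a) Wherever $\mathrm{II}\ne0$, we have $\|\nabla U\|\le Cs\sqrt d$. So (A.8) is at least $1/4+t-C\kappa s\ge s/8$, which gives the Poincaré inequality. Applying its intrinsic form to the coordinates gives $\operatorname{tr}\Gamma\le8d/s$. The $L^4$ bound follows from (A.1) with $f=\|x-m\|$. Since $\nabla U$ is affine with slope at most $2s$, we also obtain

$$\|\nabla U\|_4\le C\sqrt s\,b. \tag{A.9}$$

(b) Let $\beta(x)=1+\|\nabla U(x)\|/\sqrt d$. By (A.8) and the bound just proved,

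$$\mathrm{Ric}_U(e,e)\ge\max\{s/8,\ s-\beta\}\,\|\Pi e\|^2 .$$

For a unit vector $u$, the derivative of $f=\langle u,\Pi x\rangle$ along $e$ is at most $\|\Pi e\|$ in absolute value. Therefore

$$\operatorname{Var}f\le\mathbb E\frac1{\max\{s/8,\ s-\beta\}}\le\frac1s+\frac{8\,\mathbb E\beta}{s^2},$$

and (A.9) proves (b).

(c) Let $x_0$ be the point of $\mathcal G$ above $\mathbb Ez$. Then $\|x-x_0\|\le2\|x-m\|$, so the first two bounds follow from (a) and (A.5). Let $S$ be the pseudoinverse of $P(\alpha I+t\Pi)P$. It satisfies the stated matrix inequalities.

Let $\psi$ be a polynomial vector field with $\mathbb E\psi=0$, so that $\|\psi\|_2\le\sqrt{8/s}\,\|\nabla\psi\|_2$. Apply (A.7) to $\phi=S\psi$, replace $P_x$ by $P$, and drop $\vec H$. Since $\|S\|\le4\sqrt d/s$, (A.5) shows that the left side changes by at most $C\kappa\sqrt d\,s^{-3/2}\|\nabla\psi\|_2$. By (A.5) and (A.9), the right side changes by at most

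$$\frac4s\big(\|(P_x-P)\nabla U\|_2+\|\vec H\|_2\big)\|\psi\|_2\le C\kappa b\,s^{-3/2}\|\nabla\psi\|_2 .$$

Because $\mathbb E\psi=0$, the right side has become $\mathbb E\langle S(\alpha I+t\Pi)(x-x_0),\psi\rangle$. The matrix $S(\alpha I+t\Pi)$ has operator norm at most $C$ and fixes the range of $P$. Replacing it by the identity therefore costs at most $C\|P^\perp(x-x_0)\|_2\|\psi\|_2$. Altogether,

$$\big|\mathbb E\langle x-m,\psi\rangle-\operatorname{tr}(S\,\mathbb E\nabla\psi)\big|\le C\kappa b\,s^{-3/2}\|\nabla\psi\|_2. \tag{A.10}$$

Taking $\psi=(\Gamma-S)(x-m)$ bounds $\|\Gamma-S\|$.

Finally, let $\Theta=\operatorname{cum}_3\nu$, and let $\psi$ be $\Theta[\cdot,x-m,x-m]$ minus its mean. Then $\mathbb E\langle x-m,\psi\rangle=\|\Theta\|^2$, $\mathbb E\nabla\psi=0$ and $\|\nabla\psi\|_2\le C\|\Theta\|/\sqrt s$. So (A.10) bounds $\|\Theta\|$. □

### A.2 Proof of Theorem 1

**Constructing $\mu_l$.** Translate $a=a_l$ to the origin and take $t=0$, $y=0$ above. On $\mathcal G$ we have $\|P_x^\perp(x-a)\|\le\|g(z)-\nabla g(z)z\|\le C\kappa\sqrt d$. Applying (A.7) to constant fields and to $\phi=x-a$ gives

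$$\|\mathbb Ex-a\|\le C\kappa\sqrt d,\qquad\big|\alpha\,\mathbb E\|x-a\|^2-d_l\big|\le C\kappa d. \tag{A.11}$$

Thus $\mathbb E\|x-a\|^2$ exceeds $3d/2$ for $\alpha=1/4$ and is below $3d/4$ for $\alpha=2$. The variance of $\|x-a\|$ is at most $8$. By continuity, some $\alpha=\alpha_l$ gives the patch mass exactly $1/2$. Let $\mu_l$ be the resulting measure.

Let $\sigma$ be the mass of the shell $\sqrt d-d^{-1/2}\le\|x-a\|\le\sqrt d$. If $\sigma\le1/4$, the radial function that rises linearly from $0$ to $1$ across the shell has variance at least $1/8$. The Poincaré inequality then gives $\sigma\ge1/(64d)$, so this bound holds in all cases.

On the shell, the density of $\mu_l$ is at most $e^2$ times its minimum over the patch. That minimum is therefore at least $c/(d\operatorname{vol}\mathcal P_l)$. This proves (a).

**Reduction to nearby patches.** For (b), number the pair so that $\mathbb E_{\pi_1}\operatorname{dist}(x,\mathcal M_2)\ge\delta\sqrt d$. If $\|a_1-a_2\|>\sqrt d/4$, then (A.11) proves (b) with $j=1$. Otherwise translate so that $a_1=0$ and $\|a_2\|\le\sqrt d/4$. This does not change differences of cumulants.

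For $x\in\mathcal P_1$, a nearest point of $\mathcal G_2$ lies within $5\sqrt d/2$ of $a_2$, so it belongs to $\mathcal M_2$. Hence $f=\operatorname{dist}(\cdot,\mathcal G_2)$ satisfies $\mathbb E_{\pi_1}f\ge\delta\sqrt d$. Part (a) and (A.1) with $q\asymp\log d$ give $|\mathbb E_{\pi_1}f-\mathbb E_{\mu_1}f|\le C'\log d$. Therefore

$$\mathbb E_{\mu_1}\operatorname{dist}(x,\mathcal G_2)\ge\delta\sqrt d/2. \tag{A.12}$$

**The two posterior means.** Let $\Pi$ project onto $\mathcal E=\mathcal T_1+\mathcal T_2$, which has dimension at most $2d$. For $t\ge0$ and $y\in\mathcal E$, define probability measures

$$d\nu_l=Z_l(t,y)^{-1}e^{\langle y,x\rangle-t\|\Pi x\|^2/2}\,d\mu_l .$$

Let $m_l,\Gamma_l,b_l$ be the quantities of Proposition 2 for $\nu_l$, and put $v=m_1-m_2\in\mathbb R^D$. From now on, $\nabla$ and $\Delta$ act on $y\in\mathcal E$. The tensor $\nabla^jm_l$ is $\operatorname{cum}_{j+1}\nu_l$ with $j$ of its arguments restricted to $\mathcal E$.

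Both $Z_l$ and $Z_lm_l$ are annihilated by $\partial_t+\frac12\Delta$, and $\nabla\log Z_l=\Pi m_l$. Hence $(\partial_t+\frac12\Delta+\Pi m_l\cdot\nabla)m_l=0$. With $\mathcal D=\partial_t+\frac12\Delta+\Pi m_1\cdot\nabla$, subtraction gives

$$\mathcal Dv=w,\qquad w:=-\Gamma_2\Pi v. \tag{A.13}$$

Let $X\sim\mu_1$, let $W$ be an independent Brownian motion in $\mathcal E$, and set $Y_t=t\Pi X+W_t$. Given $Y_t=y$, the law of $X$ is $\nu_1$. The density $\rho_t$ of $Y_t$ is $Z_1(t,\cdot)$ times the $\mathcal N(0,tI)$ density. Consequently,

$$\frac d{dt}\mathbb Ef(t,Y_t)=\mathbb E\,\mathcal Df(t,Y_t),\qquad-\nabla^2\log\rho_t=\frac It-\Pi\Gamma_1\Pi. \tag{A.14}$$

Below, functions are evaluated at $(t,Y_t)$. We take $t\le T:=C_1(1+\kappa/\delta)$, where the absolute constant $C_1\ge1$ is chosen later.

**Discarding atypical observations.** In the coordinate $z$, the measure $\nu_l$ is a Gaussian with covariance at most $4I$ and mean of norm at most $C'(\sqrt d+\|y\|)$, reweighted by a factor $e^\omega$ with $|\omega|\le C'd(1+\|y\|)$. Its moments of any fixed order are therefore bounded by a polynomial in $d$ and $\|y\|$ that does not depend on $D$. The same holds for the derivatives of $m_l$. Since $Y_t$ has Gaussian tails, this justifies (A.14) and the integrations by parts below.

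For $q$ a small multiple of $\sqrt d$, (A.1) gives $\|X\|_q\le2\sqrt d$ and $\|W_t\|_q\le2\sqrt{td}$. We have $m_1=\mathbb E[X\mid Y_t]$ and $Y_t-t\Pi m_1=\mathbb E[W_t\mid Y_t]$. By the Jensen and Markov inequalities, for each $t$, with probability at least $1-e^{-c\sqrt d}$,

$$\|Y_t\|\le6s\sqrt d,\qquad\|m_1\|\le4\sqrt d,\qquad\|Y_t-t\Pi m_1\|\le4\sqrt{td}.$$

Call such observations *typical*. The others contribute $o(1)$ to every expectation below, uniformly in $t\le T$. For typical observations, Proposition 2 applies to both measures, with

$$b_1\le C\sqrt d,\qquad b_2\le C\big(\sqrt d+\sqrt s\,\|v\|\big). \tag{A.15}$$

Define

$$h(t)=1+\mathbb E\|v\|^2,\qquad J(t)=\mathbb E\|\nabla v\|^2,\qquad F(t)=\frac{tJ(t)}{h(t)}.$$

The function $F$ is the frequency. The operator $\mathcal L=\Delta+\nabla\log\rho_t\cdot\nabla$ is symmetric in $L^2(\rho_t)$, and $J=-\mathbb E\langle v,\mathcal Lv\rangle$. By (A.14), Bochner's identity takes the form

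$$\mathbb E\|\mathcal Lv\|^2=\mathbb E\|\nabla^2v\|^2+\frac Jt-R,\qquad R:=\mathbb E\sum_{i,k}(\Gamma_1)_{ik}\langle\partial_iv,\partial_kv\rangle\ge0, \tag{A.16}$$

where $i,k$ index an orthonormal basis of $\mathcal E$.

**Bounding $h(T)$ and $F(T)$.** Fix a typical observation. Let $x_{0,l},P_l,S_l$ be given by Proposition 2(c).

For every vector $u$, the vector $S_1u$ is tangent to $\mathcal G_1$, so $\|\Pi S_1u\|\ge c\|P_1u\|/s$. Also, $S_2P_2^\perp=0$ and $\nabla v=(\Gamma_1-\Gamma_2)\Pi$. Hence

$$\|P_1P_2^\perp\|\le Cs\,\|\Pi(S_1-S_2)\|\le Cs\|\nabla v\|+C\kappa(b_1+b_2)/\sqrt s. \tag{A.17}$$

Write

$$x-x_{0,2}=P_1(x-m_1)+P_1^\perp(x-m_1)+v+(m_2-x_{0,2}),$$

and apply $P_2^\perp$. The first term then has $L^2(\nu_1)$ norm at most $\sqrt{8/s}\,\|P_1P_2^\perp\|$. The second and fourth have norm at most $C\kappa\sqrt d/s$. Moreover, $\mathbb E_{\nu_1}\|x-x_{0,2}\|^2\le C(d/s+\|v\|^2)$. Combining these bounds with (A.6), (A.15) and (A.17) gives

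$$\mathbb E_{\nu_1}\operatorname{dist}(x,\mathcal G_2)\le C\Big(\|v\|+\sqrt s\,\|\nabla v\|+\frac{\kappa\sqrt d}s+\frac{\|v\|^2}{\sqrt d}\Big).$$

Average over $Y_T$ and use (A.12). For $C_1$ large, the third term is absorbed into the left side, and

$$\delta\sqrt d/4\le C\big(\sqrt h+\sqrt{TJ}+h/\sqrt d\big)\quad\text{at }t=T.$$

If $h\le d$, the last term is at most $\sqrt h$. If $h>d$, then $h\ge\delta^2d$. In both cases,

$$h(T)+TJ(T)\ge c\delta^2d. \tag{A.18}$$

The bound on third cumulants in Proposition 2(c), together with (A.15) and (A.18), gives at $t=T$

$$T^2\,\mathbb E\|\nabla^2v\|^2\le C\big(\kappa^2d/T^2+h\big)\le C(h+TJ).$$

By Cauchy–Schwarz and (A.16), $(TJ)^2\le h\,T^2\,\mathbb E\|\mathcal Lv\|^2\le Ch(h+TJ)$. That is, $F(T)^2\le C(1+F(T))$. We conclude that

$$F(T)\le C,\qquad h(T)\ge c\delta^2d. \tag{A.19}$$

**Bounding $F(t)$ for $t\le T$.** Differentiating (A.13) gives $\mathcal D\partial_iv=\partial_iw-\sum_k(\Gamma_1)_{ik}\partial_kv$. By (A.14) and (A.16),

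$$h'=J+2\,\mathbb E\langle v,w\rangle,$$

$$J'=\mathbb E\|\nabla^2v\|^2-2\,\mathbb E\langle\mathcal Lv,w\rangle-2R=\mathbb E\|w-\mathcal Lv\|^2-\mathbb E\|w\|^2-\frac Jt-R .$$

Furthermore,

$$Jh'\le\big(J+\mathbb E\langle v,w\rangle\big)^2=\big(\mathbb E\langle v,w-\mathcal Lv\rangle\big)^2\le h\,\mathbb E\|w-\mathcal Lv\|^2 .$$

Therefore

$$hF'=J+tJ'-tJh'/h\ \ge\ -t\big(\mathbb E\|w\|^2+R\big).$$

Proposition 2(a) gives $\mathbb E\|w\|^2\le64(h-1)/s^2+o(1)\le64h/s^2$. Proposition 2(b) and (A.15) give $R\le\chi J+o(1)$, where $\chi=s^{-1}+Cs^{-3/2}$. It follows that $F'\ge-\chi\,(F+65)$.

The coefficient of $s^{-1}$ in $\chi$ is exactly one, so $\exp\int_0^T\chi\le CT$. With (A.19), this gives $F(t)\le CT$ on $(0,T]$. Hence $th'/h\le F+16\le K_0$, where $K_0=CT$. Integrating,

$$h(t)\ge c\delta^2d\,(t/T)^{K_0},\qquad0<t\le T. \tag{A.20}$$

Choose the absolute constant $C_0$ in (2.3) so that $K\ge K_0+1$.

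**Expanding at $t=0$.** Let $h_j=1+\sum_{i=0}^j\mathbb E\|\nabla^iv\|^2$, so that $h_0=h$. For typical observations, (A.3) has two consequences for the cumulants of $\nu_l$ of each fixed order at least two. Their squared norms are at most $C'd$. Contracting one of them with another tensor along a single index multiplies the norm of that tensor by at most $C'$.

By (A.13) and the Leibniz rule, $\mathcal D\nabla^iv$ is a sum of such contractions with tensors $\nabla^kv$, $k\le i$. Using (A.14), we obtain

$$h_j'\le C'h_{j+1}\quad(0\le j<K),\qquad h_K\le h_0+C'd .$$

By (A.11), $h_0(0)\le Cd$. Grönwall's inequality then gives $h_K\le C'd$ on $[0,1]$.

Let $\eta=\max_{j\le K}\|\operatorname{cum}_j\mu_1-\operatorname{cum}_j\mu_2\|$. Since $Y_0=0$, we have $h_j(0)\le1+K\eta^2$ for $j<K$. Integrating the differential inequalities $K$ times gives

$$h(t)\le C'(1+\eta^2+t^Kd),\qquad0\le t\le1 .$$

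Compare this with (A.20). Since $K\ge K_0+1$, there is a small $t>0$, independent of $d$, for which $C't^K\le\frac12c\delta^2(t/T)^{K_0}$. For this $t$, the two bounds give $\eta^2\ge c'd$. □

### A.3 Proof of Theorem 2

Let $\bar\mu_l$ and $\bar\pi_l$ be the convolutions of $\mu_l$ and $\pi_l$ with the noise. Then $\bar\mu_l$ has Poincaré constant at most $8+A$, and $\bar\pi_l\le Cd^{A+1}\bar\mu_l$. Convolution does not change differences of cumulants.

Write $e_l(p)=\mathbb E_{\bar\mu_l}p$ and $[p]_l=[p]_{\bar\mu_l}$. All polynomials have degree at most $K$. The symbol $\Lambda$ denotes a quantity at most $(\log d)^{C'}$ that may change from line to line.

**Concentration within a cluster.** Take a power of two $q\asymp\log^3d$. By (A.2) and the density bound,

$$\|p-e_l(p)\|_{L^q(\bar\pi_l)}\le\Lambda[p]_l. \tag{A.21}$$

Let $Q_l(p)=\sum_{j\ge1}\mathbb E_{\bar\pi_l}\|\nabla^jp\|^2$. Applying (A.21) to $\nabla^jp$ shows that $\|\nabla^jp\|_{L^2(\bar\pi_l)}$ and $\|e_l(\nabla^jp)\|$ differ by at most $\Lambda\sum_{i>j}\|e_l(\nabla^ip)\|$. Downward induction on $j$ gives

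$$\Lambda^{-1}[p]_l^2\le Q_l(p)\le\Lambda[p]_l^2. \tag{A.22}$$

Fix a nonempty set $\mathcal S$ of labels, and let $I$ index the samples with those labels. Let $V$ and $Q$ be the population versions of $\hat V_I$ and $\hat Q_I$, for the mixture of the $\bar\pi_l$, $l\in\mathcal S$, with weights proportional to $N_l$. Each weight is at least $1/A$.

Put $\sigma(p)=\max_{l,l'\in\mathcal S}|e_l(p)-e_{l'}(p)|$. By (A.21) and (A.22),

$$c'\sigma(p)-\Lambda\sqrt{Q(p)}\le\sqrt{V(p)}\le\sigma(p)+\Lambda\sqrt{Q(p)}. \tag{A.23}$$

The subspace $\{\sigma=0\}$ has codimension at most $|\mathcal S|-1$. So at most $|\mathcal S|-1$ eigenvalues of $V$ relative to $Q$ exceed a threshold $\Lambda_0=(\log d)^{C'}$. Let $p_1,p_2,\dots$ be $Q$-orthonormal eigenvectors for these eigenvalues.

These polynomials are deterministic, and $Ne^{-q}=o(1)$. By Markov's inequality, with probability $1-o(1)$,

$$|p_k(x_i)-e_l(p_k)|\le\Lambda\quad\text{for all }k,\text{ all }l\in\mathcal S,\text{ and all samples }x_i\text{ with label }l. \tag{A.24}$$

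**A large eigenvalue when $|\mathcal S|\ge2$.** Let $\theta=d^{1/(3K^2)}$ and

$$\eta_j=\max_{l,l'\in\mathcal S}\|\operatorname{cum}_j\bar\mu_l-\operatorname{cum}_j\bar\mu_{l'}\| .$$

By Theorem 1(b), some $j\le K$ satisfies $\eta_j\ge\theta^{j^2}$. Take the least such $j$, and suppose that labels $1$ and $2$ attain $\eta_j$. Let $B=(\operatorname{cum}_j\bar\mu_2-\operatorname{cum}_j\bar\mu_1)/\eta_j$, and let $p_B$ be its Appell polynomial for $\bar\mu_1$.

The tensor $\nabla^ke^{\Psi_{\bar\mu_l}-\Psi_{\bar\mu_1}}(0)$ is a sum, over the partitions of a $k$-element set, of tensor products of cumulant differences. For $k<j$ and $l\in\mathcal S$, its norm is at most $C'\theta^{k^2}$. For $k=j$, the partitions with more than one part contribute at most $C'\theta^{j^2-2}$. Thus (A.4) gives

$$\max_{l\in\mathcal S}[p_B]_l\le C'\theta^{(j-1)^2},\qquad e_1(p_B)=0,\qquad e_2(p_B)\ge\theta^{j^2}/2 .$$

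By (A.22) and (A.23), the top eigenvalue of $V$ relative to $Q$ is at least $\theta^2/\Lambda$.

**Passing to the sample.** For $p(0)=0$, let $|p|$ be the Euclidean norm of its coefficient tensors. Every fixed moment norm of a sample is at most $C'd^2$, and $\max_i\|x_i\|\le d^2$ with probability $1-o(1)$. Expanding the derivatives of $p$ at $0$ around a random sample and applying Cauchy–Schwarz gives

$$|p|\le C'd^{2K}\sqrt{Q(p)}. \tag{A.25}$$

By independence and Markov's inequality, with probability $1-o(1)$, the empirical moment tensors of order at most $2K$ are within $C'd^{4K+1}/\sqrt N$ of their expectations.

The coefficient tensors of $p^2$ and of $\|\nabla^jp\|^2$ are sums of contractions of two coefficient tensors of $p$, so their norms are at most $C'|p|^2$. The squared mean in $V$ costs a further factor $C'd^{2K}$. For $N\ge d^{30K}$ we therefore have, simultaneously for all $p$,

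$$|\hat Q_I(p)-Q(p)|+|\hat V_I(p)-V(p)|\le\varepsilon\,Q(p),\qquad\varepsilon=C'd^{-4K}. \tag{A.26}$$

A union bound makes all these events hold for the fewer than $2^L$ sets $\mathcal S$. Then $\hat\lambda(I)\le\Lambda$ when $|\mathcal S|=1$, and $\hat\lambda(I)\ge\theta$ when $|\mathcal S|\ge2$.

**Correctness of a split.** Let $|\mathcal S|\ge2$, let $\hat p$ solve (2.1), and write $\hat\lambda=\hat\lambda(I)$. Decompose $\hat p=\sum_k\gamma_kp_k+r$, with $r$ orthogonal to the $p_k$ under $Q$. Then $|\gamma_k|\le2$ and $V(r)\le\Lambda_0Q(r)$. The eigenvalue equation and the bilinear form of (A.26) give

$$(\hat\lambda-\Lambda_0)Q(r)\le\hat\lambda Q(\hat p,r)-V(\hat p,r)\le(\hat\lambda+1)\,\varepsilon\sqrt{Q(\hat p)Q(r)} .$$

So $\sqrt{Q(r)}\le C\varepsilon$, and (A.25) gives $|r(x_i)|\le C'$ for every sample.

By (A.24), the values of $\hat p$ on each cluster lie in an interval of length $\Lambda$. Their overall range is at least $\sqrt{\hat\lambda}\ge\sqrt\theta$. The largest gap is therefore at least $(\sqrt\theta-L\Lambda)/L>\Lambda$, and cutting there divides no cluster.

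By induction, each round selects a block that contains several clusters and splits it into two unions of clusters. After $L-1$ rounds, the blocks are the true clusters. At most $2L$ blocks occur, and the matrices for each can be formed in $ND^{O(K)}$ operations. □

### A.4 Proof of Theorem 3

In each part we construct a random pair of manifolds that is admissible with probability $1-o(1)$. We then show that, for every labeling, the law of the data averaged over the manifolds is within $o(1)$ in total variation of a law that does not depend on the labeling.

This suffices. Draw a balanced labeling uniformly. An output that is independent of it has expected error at least $\frac12-N^{-1/2}$, by the variance of the hypergeometric distribution. Averaging yields an admissible pair with the stated error.

**Part (a).** We use Gaussian embeddings of a sphere, whose reach is studied in [19]. The estimates needed here are proved directly.

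Fix an integer $k\ge12$. Let $G_1,G_2$ be independent $d^4\times d^k$ matrices with independent $\mathcal N(0,d^{-4})$ entries. With probability $1-o(1)$, all unit rank-one tensors $\tau,\tau'$ of order $k$ satisfy

$$\big|\langle G_l\tau,G_{l'}\tau'\rangle-\mathbf 1_{l=l'}\langle\tau,\tau'\rangle\big|\le d^{-5/4}. \tag{A.27}$$

Indeed, the expression is a multilinear form in $2k$ unit vectors, so its supremum is at most twice its maximum over a product of $1/(4k)$-nets. That product has $e^{O_k(d)}$ elements, and Bernstein's inequality gives failure probability $2e^{-cd^{3/2}}$ for each.

Let $\psi$ be smooth and nondecreasing, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. For $z=ru\in\mathbb R^d$ with $\|u\|=1$, define

$$g_l(z)=\delta\big(\psi(r)\,G_lu^{\otimes k},\ (-1)^l(1-\psi(r))\big).$$

Let $\mathcal M_l$ be the graph of $g_l$, and let $a_l=(0,g_l(0))$.

*Reach.* Along a unit-speed line in $\{r\ge1/4\}$, we have $\|\dot u\|,\|\ddot u\|\le C$ and $\dot u\perp u$. The first derivative of $u^{\otimes k}$ has $k$ terms. The second has $k$ terms containing $\ddot u$, and $\binom k2$ mutually orthogonal terms containing $\dot u$ twice. So the second derivative of $\psi(r)u^{\otimes k}$ has norm at most $Ck$. It is a sum of $O(k^2)$ bounded rank-one tensors, and (A.27) gives $\|\partial_e^2g_l\|\le C_2k\delta$.

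Choose $k=\lfloor\kappa/(C_2\delta)\rfloor$, which is at least $12$ if $c_0$ is small. By (2.2), the reach is at least $1/\kappa$.

*Separation.* By (A.27), for $z=ru$ and $z'=r'u'$,

$$\delta^{-2}\|g_1(z)-g_2(z')\|^2=\psi(r)^2+\psi(r')^2+\big(2-\psi(r)-\psi(r')\big)^2+o(1)\ge\tfrac43-o(1).$$

So the manifolds are at distance at least $\delta$.

*Sampling.* Let $r_0=\sqrt{1-2\delta^2}$. By (A.27), each patch contains the graph over $\{r\le r_0-1/d\}$ and lies in the graph over $\{r\le r_0+1/d\}$. Draw $u$ uniformly from the sphere and $r$ uniformly from $[r_0-2/d,\ r_0-1/d]$.

The metric tensor of the graph is within $o(1/d)$ in operator norm of the one obtained by replacing $G_l$ with an isometry. Up to absolute factors, the volume element is therefore $\varphi(r)\,dr\,du$, where

$$\varphi(r)=\big(r^2+k\delta^2\psi(r)^2\big)^{(d-1)/2}.$$

This function is increasing. Since $k\delta^2\le1$, its logarithmic derivative lies between $cd$ and $Cd$ on $[1/2,2]$. Hence $\int_0^{r_0+1/d}\varphi\le C\varphi(r_0-2/d)/d$, and the sampling density relative to normalized volume is at most $C$.

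*Indistinguishability.* The $i$th sample is $(z_i,\ \delta G_{l_i}u_i^{\otimes k},\ 0)$. Condition on the $z_i$. After a fixed scaling, the $d^4$ middle coordinates, each read across the samples, are independent $\mathcal N(0,\Omega)$ vectors, where $\Omega_{ij}=\mathbf 1_{l_i=l_j}\langle u_i,u_j\rangle^k$.

For $N\le d^{k/4}$,

$$\mathbb E\|\Omega-I\|^2\le N^2(2k/d)^k=O_k(d^{-6}).$$

When $\|\Omega-I\|\le1/2$, the total Kullback–Leibler divergence of these vectors from independent $\mathcal N(0,I)$ vectors is at most $d^4\|\Omega-I\|^2$. This tends to zero in probability, and Pinsker's inequality gives the claim. Finally, $k/4\ge c_0\kappa/\delta$ for small $c_0$.

**Part (b).** Let $n=\lfloor e^{cd}\rfloor$. For $l\in\{1,2\}$ and $j\in\mathbb Z/n\mathbb Z$, let $\xi_{l,j}\sim\mathcal N(0,I_d/d)$ be independent. Let $\varphi$ be smooth, even and supported on $[-2,2]$, with $\varphi'<0$ on $(0,2)$. Define closed curves

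$$\gamma_l(\theta)=\sum_j\varphi(\theta-j)\,\xi_{l,j},\qquad\theta\in\mathbb R/n\mathbb Z .$$

For small $c$, with probability $1-o(1)$, all inner products among the $\xi_{l,j}$ are within $1/100$ of those of an orthonormal system. Any combination of at most eight of them then has norm within a factor two of the norm of its coefficients.

The coefficient curve $\theta\mapsto(\varphi(\theta-j))_j$ is an injective immersion that never vanishes and commutes with integer shifts. By compactness, the two curves are at distance at least $c$ from each other, and

$$\|\gamma_l\|,\ \|\gamma_l'\|,\ \|\gamma_l''\|\le C,\qquad\|\gamma_l(\theta)-\gamma_l(\theta')\|\ge c\min\{1,|\theta-\theta'|\}.$$

By (2.2), each curve has reach at least $c$, and so does its product with the unit sphere $S^{d-1}$. Scale these products by an absolute constant so that they have diameter at most one and lie in the unit ball. This gives $\mathcal M_1,\mathcal M_2\subset\mathbb R^{2d}$ and the constants $\kappa_1,\delta_1$.

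Sample $\theta$ and the point of the sphere uniformly. The density relative to normalized volume is at most $C$. If $N\le n^{1/3}$, then with probability $1-o(1)$ all sampled parameters $\theta$ are more than $4$ apart. On that event the samples involve disjoint sets of Gaussian vectors, so their joint law does not depend on the labels. □

## B Review of Related Theoretical Guarantees

**Local methods.** Guarantees are known for local linear approximation [20], local PCA [21] and simplex paths [22]. They treat $d$ as fixed and use neighborhoods of radius at least about $(\log N/N)^{1/d}$. For angle-constrained graphs, spectral convergence was proved in [23], and [24] improves the rate to $N^{-1/(2.5d-1)}$ up to logarithms. These results cover manifolds that are much larger than their reach, which Theorem 2 does not. However, none of these radii or rates tends to zero when $N=e^{o(d)}$.

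**High-dimensional mixtures.** Efficient algorithms are known for mixtures of Poincaré distributions with separated means [25, 26], and for anti-concentrated distributions with separated means or covariances [27]. These works assume that the separation is visible in the first two moments. Theorem 1 derives a separation of cumulants from the geometry, at an order that grows with $\kappa/\delta$.

**Dimension-free approximation.** Bizeul and Klartag [28] show that polynomial approximation permits supervised regression of Lipschitz functions from polynomially many samples, and [12, 13] prove the required approximation for strongly log-concave measures. The evolution of cumulants under stochastic localization is also central in [29]. The additional ingredient here is Proposition 2. Combined with the separation in (A.17)–(A.19), it bounds the frequency at time of order $1+\kappa/\delta$ and so gives an exponent that matches Theorem 3(a).
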